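# THE SPECTRAL RADIUS OF RUNNING-LINE AND LOCAL POLYNOMIAL SMOOTHERS

Claude

*Autonomous unpublished manuscript*

Buja, Hastie and Tibshirani (1989) proved their main results on additive models for symmetric shrinking smoothers. Running lines and locally weighted running lines lie outside this class, but were reported, on empirical grounds, to have spectral radius one. We show that this can fail for both: on a seven-point design for locally weighted lines, and on suitable designs with large neighborhoods for running lines. The excess in these examples is small, but it can make backfitting and modified backfitting diverge. For locally weighted lines the normal equations can have no solution. We also bound the effect. On every design, both smoothers of degree $d$ have two-norm at most an absolute constant times $\sqrt{d+1}$. For unweighted running polynomials with sufficiently large neighborhoods, this order is attained by the spectral radius itself.

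*Key words and phrases.* Smoother matrix, running lines, lowess, spectral radius, additive model, backfitting.

## 1. Introduction.

Suppose that responses $\mathbf y=(y_1,\dots,y_n)^t$ are observed at points $x_1\le\dots\le x_n$. A local regression smoother fits a line or polynomial near each $x_i$ and records its value at $x_i$. The result is $S\mathbf y$ for a matrix $S$ that depends only on the design. Each row of $S$ comes from a projection, but different rows come from different projections. It is therefore not clear by how much $S$ can lengthen a vector, or whether its powers stay bounded.

These questions arise in Buja, Hastie and Tibshirani (1989), hereafter BHT. For symmetric smoothers with eigenvalues in $[0,1]$, they showed that the normal equations of the additive model are consistent, and that backfitting and a modified form of it converge (their Theorems 2, 9 and 13). Running lines are not covered, since they are asymmetric and BHT found a singular value of 1.065 in an example. In their Section 3.6, however, they reported empirical evidence that running lines and locally weighted running lines have spectral radius one, and that the condition for consistency usually holds. If this were true on all designs, one could hope to extend their theorems to these smoothers.

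In the first part of this paper (Sections 2 and 3) we show that the spectral radius can exceed one, and we determine the order of the worst case for running polynomials. In the second part (Section 4) we show that the extension fails.

For local averages $S$ is stochastic, so its spectral radius is one. Xia (2009) used this fact to study backfitting with Nadaraya–Watson smoothers. Opsomer and Ruppert (1997) treated local polynomials asymptotically, for regular random designs with limited dependence between the covariates. Luati and Proietti (2010) studied the spectra of local polynomial filters for equally spaced data. Cornillon, Hengartner and Matzner-Løber (2014) showed that iterated bias correction can be unstable for nearest-neighbor and some kernel smoothers. That instability concerns $I-S$, and it occurs even when $S$ is stochastic.

Our upper bound is a fixed-design relative of the covering argument of Stone (1977) for nearest-neighbor averages. It matters that we evaluate the fit only at the design points. Elsewhere local polynomials can have infinite variance [Seifert and Gasser (1996)], and they are modified in proofs of universal consistency [Stone (1977), Kohler (2002)]. We know of no earlier example of spectral radius above one for either smoother.

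*Notation.* We write $\rho(S)$ for the spectral radius, $\|S\|_2$ for the largest singular value, $\mathbf 1$ for a vector of ones and $\mathbf e_i$ for a coordinate vector. A *site* is a distinct value of the design. Several observations may share a site.

## 2. Local polynomial smoothers.

### 2.1. Definitions.

Fix a degree $d$ and weights $0\le w_{ij}\le w_{ii}=1$. Let $\hat g_i$ minimize
$$\sum_j w_{ij}\,(y_j-g(x_j))^2$$
over polynomials of degree at most $d$, and put $(S\mathbf y)_i=\hat g_i(x_i)$. This value is unique even when $\hat g_i$ is not. We call row $i$ *regular* if it gives positive weight to at least $d+1$ sites. A regular row depends continuously on the design and the weights.

EXAMPLE 1. *Running polynomials.* Take $w_{ij}=1$ if $|i-j|\le m$, and $w_{ij}=0$ otherwise. These are the symmetric nearest neighborhoods of BHT, truncated at the ends. The span is $(2m+1)/n$. The case $d=1$ is the running-line smoother.

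EXAMPLE 2. *Locally weighted polynomials.* Let $h_i$ be the $k$th smallest of the numbers $|x_j-x_i|$, $1\le j\le n$, and assume $h_i>0$. Take
$$w_{ij}=W(|x_j-x_i|/h_i),\qquad W(u)=(1-u^3)_+^3 .$$
The span is $k/n$. The case $d=1$ is the lowess smoother of Cleveland (1979), without robustness iterations or interpolation.

Both smoothers reproduce polynomials of degree $d$, so $\rho(S)\ge1$. For $d=0$ equality holds.

### 2.2. Bounds that hold on every design.

Define
$$\kappa_i=\max\Big\{g(x_i)^2:\ \deg g\le d,\ \sum_j w_{ij}g(x_j)^2\le1\Big\}\le 1 .$$

**LEMMA 1.**

(a) *We have $(S\mathbf y)_i^2\le\kappa_i\sum_jw_{ij}y_j^2$. Hence all entries of $S$ lie in $[-1,1]$, and $\|S\|_2^2\le\max_j\sum_i\kappa_iw_{ij}$.*

(b) *If $w_{ij}\ge c>0$ for all $i,j$ in a set $B$, then $\sum_{i\in B}\kappa_i\le(d+1)/c$.*

PROOF. A weighted least-squares fit satisfies $\sum_jw_{ij}\hat g_i(x_j)^2\le\sum_jw_{ij}y_j^2$, which gives (a). In (b), $c\kappa_i$ is at most the maximum of $g(x_i)^2$ subject to $\sum_{j\in B}g(x_j)^2\le1$. This maximum is the $i$th diagonal element of the hat matrix for polynomial regression on $B$. That matrix has trace at most $d+1$. □

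**THEOREM 2.** *On every design and for every span,*
$$\|S\|_2^2\le 2(d+1)$$
*for running polynomials, and*
$$\|S\|_2^2\le 42(d+1)$$
*for locally weighted polynomials. In particular, running lines satisfy $\|S\|_2\le2$.*

PROOF. Fix $j$. For running polynomials, the rows with $w_{ij}=1$ lie in $\{j-m,\dots,j\}$ or $\{j+1,\dots,j+m\}$. Lemma 1(b) applies to both sets with $c=1$.

For locally weighted polynomials we use $|h_i-h_j|\le|x_i-x_j|$. Suppose $w_{ij}>0$, so that $u=|x_i-x_j|/h_i<1$. Then $h_i>h_j/2$ and $1-u\le h_j/h_i$. Since $W(u)\le27(1-u)^3$,
$$w_{ij}\le\min\{1,\,27(h_j/h_i)^3\}.$$

For $l\ge-1$, consider those of these rows with $2^lh_j\le h_i<2^{l+1}h_j$. Their design points lie in an interval of length $2^{l+2}h_j$. Cut it into eight equal parts. Two such rows in the same part give each other weight at least $W(1/2)=343/512$. Lemma 1(b) therefore gives
$$\sum_i\kappa_iw_{ij}\le 8\cdot\frac{512}{343}\,(d+1)\sum_{l\ge-1}\min\{1,27\cdot8^{-l}\}<42(d+1).\qquad\square$$

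### 2.3. Limiting designs.

The next lemma allows us to compute only some of the rows of $S$.

**LEMMA 3.** *Consider running polynomials with $n,m,d$ fixed, and a set $C$ of indices. Suppose that, along a sequence of designs, the rows in $C$ are regular, their entries in the columns $C$ tend to a matrix $K$, and their other entries tend to zero. Then for every $\varepsilon>0$ some design of distinct points has $\rho(S)\ge\rho(K)-\varepsilon$.*

PROOF. By regularity we can break all ties, keeping the order of the observations, without changing the limits of the rows in $C$. By Lemma 1(a) the whole matrix converges along a subsequence. The limit is block triangular with $K$ as a diagonal block, and $\rho$ is continuous. □

## 3. Eigenvalues larger than one.

### 3.1. Locally weighted running lines.

**THEOREM 4.** *The following hold for locally weighted polynomials.*

(a) *For $d=1$, $k=5$ and the design $(-5,0,1,4,5,6,7)$, the matrix $S$ has the real eigenvalue $1.0023\ldots$.*

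(b) *For every $d\ge1$, there are a value of $k$ and a design with ties for which $S$ has a real eigenvalue greater than one.*

(c) *Let $d=1$ and $0<f<1/2$. There is a smooth, compactly supported density such that, for independent samples from it and $k=\lfloor fn\rfloor$, we have $\liminf_n\rho(S)>1.002$ almost surely.*

PROOF. (a) We label rows by their sites. The rows at $4,5,6,7$ have $h=3,4,5,6$, so they give no weight to $-5,0,1$. The rows at $0$ and $1$ both have $h=5$ and give no weight to $-5$. Thus $S$ is block triangular, and one diagonal block is the $2\times2$ matrix $K$ on the sites $0,1$.

We use a classical identity of Jacobi [see Ben-Tal and Teboulle (1990)]. A weighted least-squares line is the weighted average of the lines through pairs of observations, where the pair $(j,l)$ has weight $w_jw_l(x_j-x_l)^2$.

The row at $0$ uses the sites $0,1,4$. Let $\theta>0$ be the share of the pair $(1,4)$ in its average. Then
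$$1-K_{00}=\theta,\qquad K_{01}=4\theta/3 .$$
The row at $1$ uses $0,1,4,5$. Let $\alpha,\beta,\gamma$ be its weights at $0,4,5$, and let $D$ be the sum of its six pair weights. Then
$$1-K_{11}=\frac{16\alpha\beta+25\alpha\gamma+\beta\gamma}{D},\qquad K_{10}=\frac{12\alpha\beta+20\alpha\gamma}{D}.$$
It follows that
$$\det(I-K)=\frac{\theta\gamma}{D}\Big(\beta-\frac53\alpha\Big).\tag{1}$$
This is negative because $\alpha=W(1/5)>W(3/5)=\beta$. Hence $K$ has a real eigenvalue above one. Numerically,
$$K\approx\begin{pmatrix}0.7353&0.3530\\0.4499&0.4077\end{pmatrix},\qquad\rho(K)=1.0023\ldots.\tag{2}$$

(b) Put one observation at each of $0,1,4,5$, and $M$ observations at each of $d-1$ sites $\xi_s\in(4,5)$. Take $k=5+(d-1)M$, and put $k-1$ observations at each of $-5$ and $6$. The rows at $0$ and $1$ again have $h=5$, and no other row gives weight to these two sites. The eigenvalues of their $2\times2$ block are therefore eigenvalues of $S$.

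Let $\mathbf y$ be supported on $0,1$, and put $\phi(x)=\prod_s(x-\xi_s)$. As $M\to\infty$, the two fits tend to least-squares fits of the form $\phi$ times a line. The block thus tends to a matrix similar to the block in (a), with every weight multiplied by $\phi(x)^2$. Since $|\phi(4)|\le|\phi(0)|$, expression (1) is still negative.

(c) Let the density consist of smooth bumps of half-width $\varepsilon$. Give mass $r$ to each of $0,1,4,5$ and mass $1/2-2r$ to each of $-5,6$, where $4r<f<1/2-2r$.

Almost surely, for large $n$, only the rows in the bumps at $0$ and $1$ give weight to those bumps, and these rows have $h_i=5+O(\varepsilon)$. For $i$ in the bump at $u\in\{0,1\}$ and $j$ in the bump at $v\in\{0,1\}$, continuity of the least-squares formula gives, uniformly,
$$nrS_{ij}=K_{uv}+O(\varepsilon)+o(1).$$
This block of $S$ is therefore positive when $\varepsilon$ is small. Apply it to the Perron vector of $K$, extended to be constant on each bump. Every coordinate is multiplied by at least $\rho(K)-O(\varepsilon)-o(1)$, and this bounds its Perron root from below. □

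### 3.2. Running lines.

Symmetric neighborhoods require a different construction, because $i$ is a neighbor of $j$ whenever $j$ is a neighbor of $i$.

**THEOREM 5.** *There are absolute constants $c>0$ and $m_0$ with the following property. For all $m\ge m_0$ and $n\ge2m$, some design of $n$ distinct points gives the running-line smoother $\rho(S)\ge1+c$.*

The proof is in Appendix A.1. The design has a leverage point at its left end and a wide gap further to the right. A large response at the leverage point gives a negative slope to the lines in the first few neighborhoods, and this raises the fit at the first few ordinary points. Later neighborhoods reach across the gap, so their lines are nearly flat. The raised values then steepen the next line fitted at the leverage point, and its response grows.

### 3.3. Running polynomials.

The excess over one in Theorems 4 and 5 is small. For higher degrees it is unbounded, and the order in Theorem 2 cannot be improved.

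**THEOREM 6.** *There are numbers $c_d\to1/8$ and $m_0(d)$ with the following property. For all $m\ge m_0(d)$ and $n\ge3m$, some design of $n$ distinct points gives the running polynomial of degree $d$*
$$c_d\sqrt d\ \le\ \rho(S)\ \le\ \|S\|_2\ \le\ \sqrt{2(d+1)}.$$

The proof is in Appendix A.2. The design contains two tight clusters of about $d/4$ sites each. About half of the sites in each cluster pick up a fixed fraction of a single contrast that is spread over the other cluster. The sites entering and leaving the neighborhood are placed so that these contributions add coherently.

## 4. Consequences for the additive model.

### 4.1. Consistency.

For two predictors the normal equations are
$$\mathbf f_1=S_1(\mathbf y-\mathbf f_2),\qquad \mathbf f_2=S_2(\mathbf y-\mathbf f_1).\tag{3}$$

**THEOREM 7.** *There are two noncollinear predictors on twelve observations, with ties, such that for locally weighted lines with $k=5$ the equations (3) have no solution unless $\mathbf y$ lies in a certain proper subspace.*

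PROOF. For $0\le\tau\le1$, consider the design with four observations at each of $-5,6$ and one at each of $0,\tau,4,5$. Call the observations at $0$ and $\tau$ *special*.

The other ten rows give no weight to the special observations, and each returns the mean at its own site. The special block $K_\tau$ is continuous in $\tau$, and it is positive by Jacobi's identity. Here $K_1$ is the matrix (2) and $K_0=\mathbf 1\mathbf 1^t/2$. Thus $\rho(K_1K_1)>1$, whereas
$$\rho(K_1K_0)=\mathbf 1^tK_1\mathbf 1/2<0.98 .$$
Choose $\tau$ with $\rho(K_1K_\tau)=1$.

Use the design with parameter $1$ for the first predictor and with parameter $\tau$ for the second, keeping the same special observations in the same order. Assign the other observations to sites as follows.

| Site | $-5$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|
| First predictor | 1, 2, 3, 4 | 5 | 6 | 7, 8, 9, 10 |
| Second predictor | 1, 5, 6, 7 | 2 | 8 | 3, 4, 9, 10 |

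On these ten observations the two smoothers are orthogonal projections whose ranges share only the constants.

Suppose that $\mathbf y$ is supported on the special observations and that (3) has a solution. On the other ten, $\mathbf f_1$ is fixed by the product of the two projections. Hence $\mathbf f_1=-\mathbf f_2$ is constant there. After subtracting a multiple of $(\mathbf 1,-\mathbf 1)$, we may take both components to vanish there. Then
$$(I-K_1K_\tau)\mathbf f_1=K_1(I-K_\tau)\mathbf y .$$
Multiplying by the positive left Perron vector $\mathbf v^t$ of $K_1K_\tau$ gives $(\mathbf v^tK_1-\mathbf v^t)\mathbf y=0$. But $\mathbf v^tK_1\ne\mathbf v^t$, because $\rho(K_1)>1$. So some $\mathbf y$ admits no solution, and the responses that do admit one form a subspace. □

### 4.2. Convergence.

BHT gave an example in which backfitting with running lines fails to converge, and reported that their modified algorithm succeeds on it. Let $H_j$ be the orthogonal projection onto $\operatorname{span}(\mathbf 1,\mathbf x_j)$, let $H$ be that onto $\operatorname{span}(\mathbf 1,\mathbf x_1,\mathbf x_2)$, and put $\tilde S_j=(I-H_j)S_j$. With one inner loop, a cycle of the modified algorithm is
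$$\mathbf g\leftarrow H(\mathbf y-\mathbf f_1-\mathbf f_2),\qquad \mathbf f_1\leftarrow\tilde S_1(\mathbf y-\mathbf g-\mathbf f_2),\qquad \mathbf f_2\leftarrow\tilde S_2(\mathbf y-\mathbf g-\mathbf f_1).\tag{4}$$

**THEOREM 8.** *For running lines, and for locally weighted running lines, there are a span and two noncollinear predictors without ties for which the following holds. Started from zero, both backfitting and the iteration (4) diverge geometrically for almost every $\mathbf y$.*

PROOF. Let $\mathbf x_1$ be the design of Theorem 4(a) or Theorem 5, and let $\lambda$ be an eigenvalue of $S_1$ with $|\lambda|>1$. Since $S_1$ fixes lines, $\tilde S_1\mathbf v=\lambda\mathbf v$ for some nonzero $\mathbf v\perp\mathbf 1,\mathbf x_1$, possibly complex.

Choose a real $\mathbf w\ne\mathbf 0$ orthogonal to $\mathbf 1$, $\mathbf x_1$, $\operatorname{Re}\mathbf v$ and $\operatorname{Im}\mathbf v$. Put $\mathbf x_2=\mathbf x_1+\varepsilon\mathbf w$. Then $H$ does not depend on $\varepsilon>0$, and $H\mathbf v=\mathbf 0$.

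Write (4) as $\mathbf f\mapsto T_\varepsilon\mathbf f+B_\varepsilon\mathbf y$. From a zero start, the successive increments are $T_\varepsilon^sB_\varepsilon\mathbf y$, $s\ge0$. As $\varepsilon\to0$ the matrices tend to $T_0,B_0$, obtained by replacing $\tilde S_2$ with $\tilde S_1$. In this limit, with $\mathbf y=\mathbf v$, the increments of $\mathbf f_2$ are $\lambda(1-\lambda)\lambda^{2s}\mathbf v$.

Choose $r\in(1,|\lambda|^2)$ that is not the modulus of an eigenvalue of $T_0$. Let $R_\varepsilon$ be the spectral projection of $T_\varepsilon$ for its eigenvalues of modulus above $r$. The growth just found shows that $R_0B_0\ne0$. By continuity $R_\varepsilon B_\varepsilon\neq0$ for small $\varepsilon$. The increments grow geometrically whenever $R_\varepsilon B_\varepsilon\mathbf y\ne\mathbf 0$.

For ordinary backfitting, omit $\mathbf g$, replace $\tilde S_j$ by $S_j$ and use an eigenvector of $S_1$. □

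## 5. Discussion.

Our main findings are these.

1. Neither running lines nor locally weighted running lines have spectral radius one on every design.
2. Both are nevertheless bounded in two-norm, uniformly in the design, the span and the sample size.
3. For running polynomials, the worst spectral radius and the worst two-norm both have exact order $\sqrt d$.
4. The convergence theorems of BHT do not extend to either line smoother on all designs. Their consistency theorem does not extend to locally weighted lines.

Our designs have clusters and gaps, and the predictors in Theorem 8 are nearly collinear. The results therefore do not conflict with the experience of BHT on Gaussian samples. The following questions remain.

(i) What is the supremum of $\rho(S)$ for running lines? We have shown only that it lies in $(1,2]$.

(ii) Is the order $\sqrt d$ also attained with tricube weights? For these we have proved only the upper bound and Theorem 4.

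(iii) Which conditions on the spacings of the design guarantee $\rho(S)=1$?

## APPENDIX

### A.1. Proof of Theorem 5.

Put $a=\lceil m/5\rceil$ and $\nu=m+a$. For small $\eta>0$ and large $R$, take
$$x_i=\begin{cases}-\sqrt m,&i=1,\\ -\eta,&2\le i\le a,\\ 0,&a<i\le m+1,\\ 1,&m+1<i\le\nu,\\ R,&i>\nu.\end{cases}$$

The rows $i\le a$ do not involve $R$. The neighborhood of a row $a<i\le\nu$ contains the site $R$. Dividing the design by $R$ shows that, as $R\to\infty$, this row tends to the average over $\max(1,i-m)\le j\le\nu$. Thus Lemma 3 applies with $C=\{1,\dots,\nu\}$. It suffices to find an eigenvalue of the limit $K$ that exceeds one by an absolute constant. Note that $K\mathbf 1=\mathbf 1$.

Let $\Delta(\mathbf y)$ be the mean of $y_2,\dots,y_a$ minus the mean of $y_{a+1},\dots,y_{m+1}$. Define the nonempty compact convex set
$$\mathcal C=\Big\{\mathbf y\in\mathbb R^\nu:\ y_1=\sqrt m,\ \ \sum_{j=2}^{m+1}y_j=0,\ \ \max_{j\ge2}|y_j|\le\tfrac14,\ \ \Delta(\mathbf y)\ge\tfrac1{100}\Big\}.$$
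Take $\mathbf y\in\mathcal C$ and put $\mathbf y'=K\mathbf y$. Until (5) inclusive, all relations hold up to errors $O(\eta+m^{-1/2})$ with absolute constants.

For $2\le i\le a$, put
$$t=\frac{i-1}m\le\frac15,\qquad z=\frac1m\sum_{j=m+2}^{m+i}y_j,\qquad |z|\le\frac t4 .$$
In the neighborhood of $i$,
$$\bar x=\frac t{1+t},\qquad \bar y=\frac z{1+t},$$
$$\frac1m\sum_j(x_j-\bar x)^2=\frac{1+2t}{1+t},\qquad \frac1m\sum_j(x_j-\bar x)y_j=-1+\frac z{1+t}.$$
Hence $y_i'=(t+z)/(1+2t)$, which lies between $15t/28$ and $5/28$.

The later rows are averages. Using $\sum_{j=2}^{m+1}y_j=0$, we get $|y_i'|\le1/24$ for $a<i\le m+1$, and $|y_i'|\le1/10$ for $i>m+1$. So the mean $b$ of $y_2',\dots,y_{m+1}'$ satisfies $|b|\le1/28+1/30$. Since $t$ averages to $1/10$,
$$\max_{j\ge2}|y_j'-b|\le0.248,\qquad \Delta(\mathbf y')\ge\frac3{56}-\frac1{24}=\frac1{84}.\tag{5}$$

For the first row we keep the term of order $\eta$. We have $\sum_{j=2}^ay_j=\frac4{25}m\Delta(\mathbf y)+O(1)$. In the first neighborhood, therefore,
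$$\frac1m\sum_j(x_j-\bar x)^2=1+O(\eta^2+m^{-1/2}),$$
$$\frac1m\sum_j(x_j-\bar x)y_j=-1-\frac4{25}\eta\Delta(\mathbf y)+O(m^{-1/2}).$$
Evaluating the fitted line at $-\sqrt m$ gives
$$\Lambda:=\frac{y_1'-b}{\sqrt m}=1+\frac4{25}\eta\Delta(\mathbf y)+O(\eta^2+m^{-1/2}).\tag{6}$$

Fix $\eta$ small and then take $m_0$ large. By (6), $1+\eta/1000\le\Lambda\le1+\eta$. By (5), the continuous map $\mathbf y\mapsto(\mathbf y'-b\mathbf 1)/\Lambda$ then sends $\mathcal C$ into itself. Brouwer's theorem gives $\mathbf y\in\mathcal C$ with $K\mathbf y=\Lambda\mathbf y+b\mathbf 1$. The nonzero vector $\mathbf y+b\mathbf 1/(\Lambda-1)$ is an eigenvector of $K$ with eigenvalue $\Lambda$. Lemma 3 completes the proof with $c=\eta/2000$. □

### A.2. Proof of Theorem 6.

We may assume that $d$ is large. Put $N=2\lfloor d/8\rfloor$. We first exhibit a matrix with a large eigenvalue and then obtain it as a limit of blocks of smoothers.

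*Step 1: A target matrix.* For an integer $q\ge2$, let $u_l=q^l$, $0\le l\le N$. Let $P_0,\dots,P_N$ be the orthonormal polynomials for counting measure on these points, with leading coefficients $k_s>0$. Write $\mathbf p_s=(P_s(u_l))_l$. Define
$$r(l)=\begin{cases}N-1,&l=0,1,\\ N+1-l,&l\ge2\text{ even},\\ N+2-l,&l\ge3\text{ odd}.\end{cases}$$
Thus $r(l)$ is odd and nonincreasing, and it runs from $N-1$ to $1$.

In $\mathbb R^{N+1}\oplus\mathbb R^{N+1}$, let $\Pi_r$ be the orthogonal projection onto the span of
$$(\mathbf p_0,\mathbf 0),\ \dots,\ (\mathbf p_{r-1},\mathbf 0),\ (\mathbf p_r,\mathbf p_0).\tag{7}$$
Let row $l$ in the first half of $K^*$ be the corresponding row of $I-\Pi_{r(l)}$. Define the second half by requiring that $K^*$ commute with exchanging the halves. On vectors $(\mathbf z,-\mathbf z)$, the matrix $K^*$ acts as
$$E+\tfrac12\mathbf a\mathbf p_0^t,\qquad a_l=P_{r(l)}(u_l).\tag{8}$$
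Here row $l$ of $E$ is row $l$ of $I-\sum_{s<r}\mathbf p_s\mathbf p_s^t-\frac12\mathbf p_r\mathbf p_r^t$, with $r=r(l)$.

Let $q\to\infty$. For $l\ge1$, the monic polynomial $u\prod_{j>l}(u-u_j)$ has degree $N+1-l$, and its normalized vector of values tends to $(-1)^{N-l}\mathbf e_l$. So the span of $\mathbf p_0,\dots,\mathbf p_r$ tends to that of $\mathbf 1,\mathbf e_N,\dots,\mathbf e_{N+1-r}$. Gram–Schmidt orthogonalization gives the following limits:

- $a_l=\sqrt{l/(l+1)}$ for even $l\ge2$;
- $a_l=0$ for odd $l\ge3$;
- row $l$ of $E$ is $\frac12a_l\mathbf p_{r(l)}^t$ for $l\ge2$.

These rows of $E$ are mutually orthogonal, and its first two rows have length at most one. Hence, in the limit,
$$\|E\|_2\le2,\qquad\|\mathbf a\|\le\sqrt N,\qquad \mathbf p_0^t\mathbf a=(\tfrac12+o(1))\sqrt N,$$
where $o(1)$ refers to $N\to\infty$.

A number $\lambda>2$ is an eigenvalue of (8) if $F(\lambda)=\frac12\mathbf p_0^t(\lambda I-E)^{-1}\mathbf a$ equals one. The Neumann series gives
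$$\Big|F(\lambda)-\frac{\mathbf p_0^t\mathbf a}{2\lambda}\Big|\le\frac{\sqrt N}{\lambda(\lambda-2)} .$$
For fixed $\theta\in(0,1)$ it follows that $F(\theta\sqrt N/4)\to1/\theta>1$, while $F(\lambda)\to0$ as $\lambda\to\infty$. So $F$ takes the value one beyond $\theta\sqrt N/4$. By continuity of eigenvalues, we can fix a finite $q=q(N)$ with
$$\rho(K^*)\ge(\tfrac14-o(1))\sqrt N=(\tfrac18-o(1))\sqrt d.\tag{9}$$

*Step 2: The sites.* Put $U(u)=\prod_l(u-u_l)$. Let $M$ be a large common multiple of the integers $U'(u_l)^2$, and let $\delta>0$ be small. The sites are symmetric about zero and are of three kinds.

- The *left cluster* has $\mu_l=M/U'(u_l)^2$ observations at $-1+\delta^3u_l$, $0\le l\le N$. The *right cluster* is its mirror image, indexed in the same way.
- There are $d-4N$ fixed *middle sites* in $[-\frac12,\frac12]$, with one observation each.
- The *outer sites* are $\pm(1+\delta v_s)$, $1\le s\le3N-2$.

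For the outer sites take
$$v_{N+s}=L^s\quad(1\le s\le 2N-2),\qquad v_{N+1-r}=4\frac{k_{r-1}}{k_r}L^{1-4r}\quad(1\le r\le N),$$
with $L$ so large that $v_1<v_2<\cdots$. Write $V_s=v_1\cdots v_s$. Since $v_{N+1-r}v_{N+2r-1}v_{N+2r}=4k_{r-1}/k_r$,
$$\frac{V_{N+2r}}{V_{N-r}}=\frac{4^rk_0}{k_r},\qquad1\le r\le N-1.\tag{10}$$

*Step 3: The neighborhoods.* Number the cluster and middle observations $1,\dots,\nu$ from left to right. Define $\alpha(i)$ to be $N+2r(l)$ at site $l$ of the left cluster, $N-1$ at the middle sites, and $N-r(l)$ at site $l$ of the right cluster. This sequence is nonincreasing, ends at $1$, and falls by at most four at a time.

Replace $\alpha$ by the largest sequence below it that falls by at most one at a time. This changes at most the last three terms at each cluster site. Put $\beta(i)=\alpha(\nu+1-i)$.

Let $m\ge\nu$, and place $m$ observations on the left outer sites. Counting outward, observation number $m+1-i$ goes to outer site number $\alpha(i)$, and the first $m-\nu$ go to site number $1$. Do the same on the right. Any further observations needed to reach $n\ge3m$ go to the right of all these.

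The neighborhood of observation $i$ now contains both clusters, the middle sites, the nearest $\alpha(i)$ left outer sites and the nearest $\beta(i)$ right outer sites. Its number of sites is $d+1+e$, where
$$e=\alpha+\beta+1-2N .$$
With at most six exceptions per site, the rows at site $l$ of the left cluster have
$$\alpha=N+2r,\qquad\beta=N-r,\qquad e=r+1,\qquad r=r(l).\tag{11}$$
In an exceptional row, one of $\alpha,\beta$ is lowered by at most three, and by at most two if $r=1$. The right cluster is the mirror image. Hence $0\le e\le N$ in every cluster row, and these rows are regular.

*Step 4: The limit of the residual spaces.* Fix a cluster row. Let $X$ be the set of sites in its neighborhood, let $\mu_x$ be their multiplicities there, and put $\pi(t)=\prod_{x\in X}(t-x)$.

The fit depends on $\mathbf y$ through the site means $\bar y_x$. In the coordinates $\sqrt{\mu_x}\,\bar y_x$ it is the orthogonal projection whose nullspace is
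$$\mathcal E=\{(A(x)g(x))_{x\in X}:\deg g<e\},\qquad A(x)=\frac1{\sqrt{\mu_x}\,\pi'(x)}.$$
Indeed, $\mathcal E$ has dimension $e$, and $\sum_xf(x)/\pi'(x)=0$ whenever $\deg f\le|X|-2$. This is the duality for polynomials on a finite set used by de Boor and Saff (1986) and Borodin (2002).

Let $\delta\to0$ with everything else fixed. By the choice of $\mu_l$, at every site of the left cluster,
$$|A(x)|\sim A_-:=\frac{c_0}{\delta^{3N+\alpha}\,V_\alpha\,2^{\beta}},$$
where $c_0>0$ does not depend on $l,\alpha,\beta$. On the right cluster $|A(x)|\sim A_+$, which is given by the same formula with $\alpha$ and $\beta$ exchanged.

At a left outer site, $|A(x)|$ has order $\delta^{-N-\alpha}$, which is $O(\delta^{2N}A_-)$. For $\deg g\le N-1$, Lagrange interpolation bounds $|g|$ at such a site by $O(\delta^{-2(N-1)})$ times its maximum on the left cluster. At a middle site the corresponding bounds are $O(\delta^{3N+\alpha}A_-)$ and $O(\delta^{-3(N-1)})$. The right outer sites are treated symmetrically.

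Every unit vector in $\mathcal E$ is therefore $O(\delta^2)$ outside the clusters. In particular, the entries of every cluster row tend to zero outside the cluster columns.

The sign of $\pi'$ alternates from site to site. Fix alternating signs $\epsilon_x$ along the cluster and middle sites, and use the coordinates $z_x=\epsilon_x\sqrt{\mu_x}\,\bar y_x$. In these coordinates $A$ may be replaced by $|A|$ on the clusters.

For a row satisfying (11), take the basis $g_s(x)=P_s((x+1)/\delta^3)$, $0\le s\le r$. On the left cluster, $|A|g_s/A_-$ tends to $\mathbf p_s$. On the right cluster it is asymptotic to
$$k_s\Big(\frac2{\delta^3}\Big)^s\frac{A_+}{A_-}=k_s\,2^{s-3r}\,\delta^{3(r-s)}\,\frac{V_{N+2r}}{V_{N-r}} .$$
This tends to zero for $s<r$. For $s=r$ it equals $k_0$ by (10), and $k_0$ is the constant entry of $\mathbf p_0$. Thus $\mathcal E$ tends to the span of (7). For the right cluster the two halves are exchanged.

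*Step 5: Conclusion.* Pass to a subsequence along which the exceptional rows also converge. Let $K$ be the limiting block on the cluster observations.

This block factors through the site means. Its nonzero eigenvalues are therefore those of the matrix $\bar K$, of order $2(N+1)$, that maps the site means of $\mathbf y$ to the site means of $K\mathbf y$. In the coordinates $z_x$, the row of $\bar K$ at a site with index $l$ is an average of $\mu_l$ rows of orthogonal projections. By Step 4, all but six of them equal the corresponding row of $K^*$. The two rows thus differ in length by at most $12/\mu_l$, in the sense that their difference has at most this norm.

The matrix $K^*$ does not depend on $M$, so we can fix $M$ with $\rho(\bar K)\ge\rho(K^*)-1$. Take $m_0(d)=\nu$. The lower bound now follows from (9) and Lemma 3, and the upper bound is Theorem 2. □

## REFERENCES

BEN-TAL, A. and TEBOULLE, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

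BORODIN, A. (2002). Duality of orthogonal polynomials on a finite set. *J. Statist. Phys.* **109** 1109–1120.

BUJA, A., HASTIE, T. and TIBSHIRANI, R. (1989). Linear smoothers and additive models (with discussion). *Ann. Statist.* **17** 453–555.

CLEVELAND, W. S. (1979). Robust locally weighted regression and smoothing scatterplots. *J. Amer. Statist. Assoc.* **74** 829–836.

CORNILLON, P.-A., HENGARTNER, N. and MATZNER-LØBER, E. (2014). Recursive bias estimation for multivariate regression smoothers. *ESAIM Probab. Stat.* **18** 483–502.

DE BOOR, C. and SAFF, E. B. (1986). Finite sequences of orthogonal polynomials connected by a Jacobi matrix. *Linear Algebra Appl.* **75** 43–55.

KOHLER, M. (2002). Universal consistency of local polynomial kernel regression estimates. *Ann. Inst. Statist. Math.* **54** 879–899.

LUATI, A. and PROIETTI, T. (2010). On the spectral properties of matrices associated with trend filters. *Econometric Theory* **26** 1247–1261.

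OPSOMER, J. D. and RUPPERT, D. (1997). Fitting a bivariate additive model by local polynomial regression. *Ann. Statist.* **25** 186–211.

SEIFERT, B. and GASSER, T. (1996). Finite-sample variance of local polynomials: Analysis and solutions. *J. Amer. Statist. Assoc.* **91** 267–275.

STONE, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

XIA, Y. (2009). A note on the backfitting estimation of additive models. *Bernoulli* **15** 1148–1153.
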